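# Exact Gibbs Policies at Optimal Regret with Logarithmic Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian off-policy learning with Logarithmic Smoothing (LS) returns a Gibbs posterior. This posterior approximates the Gibbs law of the true risk, but noise and pessimism distort it. We ask whether redeployment can remove the distortion completely, and what the deployed system pays in the meantime. We give a sequential LS algorithm whose output has exactly the Gibbs law of the true risk, for every policy class, prior and environment. Suppose there are $K$ actions, the inverse temperature is $\beta$, and the prior is within $h$ nats of an optimal policy, with $\log K\le h\le\beta$. The regret accumulated before the algorithm stops is then $O(K\beta h/\log K)$, with no coverage, margin or realizability assumption. We prove a matching lower bound, and show that a fixed behavior policy can incur regret $\Omega(K\beta^2)$ where redeployment incurs $O(K\beta)$. The algorithm also uses a minimax optimal number of interactions, even among approximate samplers.

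## 1 INTRODUCTION

PAC-Bayesian methods for off-policy learning minimize a pessimistic risk estimate plus a Kullback-Leibler penalty (London and Sandler, 2019; Gabbianelli et al., 2024; Sakhi et al., 2024). Haddouche and Sakhi (2025) extended this approach to systems that are retrained and redeployed many times. With the LS estimator, the unconstrained solution of their update is a Gibbs posterior. They bound the risk of the learned policies under the assumption that every policy in the class covers the optimal actions.

A risk bound does not describe which predictor is returned. If the risk $R$ were known, the same objective would give the *population Gibbs law* $G\propto e^{-\beta R}P$, where $P$ is the prior. This is the localized prior of Catoni (2007). It ignores the behavior policy, leaves ties as the prior had them, and never has a larger risk than the prior. Selecting from it is also compatible with truthful reporting, a property that approximate sampling can destroy (Dughmi et al., 2017). The LS posterior, in contrast, favors what was logged most often.

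We therefore ask: *can a sequential off-policy learner return a predictor whose law is exactly $G$, and how much regret must it incur to do so?* Regret is the relevant cost because each observation is a decision of the deployed system. To our knowledge, the regret of exact sampling has not been studied. The closest sampler, the exponential Bernoulli race of Dughmi et al. (2017), would treat each predictor of a finite class $\Theta$ as an arm. It explores uniformly and uses $O(\beta^4|\Theta|^2\log(\beta|\Theta|))$ samples.

**Contributions.** We show that redeploying a posterior draw on a small share of the traffic makes $G$ invariant under the LS update (Theorem 3.1), and we derive an exact sampler from this fact. Our main result is that the minimax regret of exact sampling is
$$\Theta\!\left(\frac{K\beta h}{\log K}\right)$$
for $\log K\le h\le\beta/2$ and $\beta\ge48\log K$ (Theorems 4.3 and 5.1). For a uniform prior on at least $K$ predictors, the upper bound holds with $h=\min(\log|\Theta|,\beta)$. The same algorithm uses $O(K\beta^2/\log K)$ interactions, whatever the class, and a constant total variation error would not reduce this order. Under a hard margin, a number of interactions linear in $\beta$ suffices (Theorem 4.4).

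**Outline.** Section 2 sets up the problem. Section 3 proves the invariance of $G$, and Section 4 builds the low-regret exact sampler. Section 5 gives the lower bounds, and Section 6 concludes. Further related work and all proofs are in the appendix.

## 2 FRAMEWORK

**Contextual bandits.** Contexts $x$ are drawn i.i.d. from $\nu$, and the action set is $[K]$ with $K\ge2$. Action $a$ produces a cost $c\in[-1,0]$ drawn from $p(\cdot|x,a)$. The *environment* $(\nu,p)$ is unknown. The risk $R(\pi)$ of a policy is its expected cost.

Each parameter $\theta\in\Theta$ indexes a predictor $f_\theta$, jointly measurable in $(\theta,x)$, and a deterministic policy $d_\theta(a|x)=\mathbf 1\{a=f_\theta(x)\}$. A distribution $Q$ on $\Theta$ defines the policy $\pi_Q=\mathbb E_Q[d_\theta]$. We write $R(\theta)=R(d_\theta)$ and $R_\star=\inf_\theta R(\theta)$.

**The population Gibbs law.** Fix a prior $P$ and $\beta>0$, and let $G(d\theta)\propto e^{-\beta R(\theta)}P(d\theta)$. We measure the complexity of the problem by
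$$H:=-\log\mathbb E_P\,e^{-\beta(R-R_\star)}=\min_Q\big\{\beta(R(\pi_Q)-R_\star)+\mathrm{KL}(Q\|P)\big\}.$$
We always have $H\le\beta$. Moreover $H\le\mathrm{KL}(Q^\star\|P)$ for any optimal $Q^\star$, so $H\le\log|\Theta|$ for a uniform prior. By definition,
$$\mathbb E_G\,e^{\beta(R-R_\star)}=e^H.\tag{1}$$
A draw from $G$ thus has excess risk at most $(H+\log(1/\delta))/\beta$ with probability at least $1-\delta$.

**Sequential samplers.** A sampler knows $P$, $\beta$ and the predictors. Before interaction $t$, it chooses a behavior policy $\pi_t$ from past data. It stops after an almost surely finite number $N$ of interactions and returns $\hat\theta$. It is *exact* if $\hat\theta\sim G$ in every environment, where the law is taken over both the data and the internal randomness. Its regret is
$$\mathrm{Reg}:=\mathbb E\sum_{t=1}^N\big(R(\pi_t)-R_\star\big).$$

**Logarithmic Smoothing.** Given $m>0$, set
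$$\lambda:=\beta/m,\qquad\tau:=\beta^2/m .$$
A *Poisson batch* consists of a Poisson($m$) number of interactions. For a behavior policy $q>0$ and a finite collection $D$ of triples, let
$$W_D(\theta):=\prod_{(x,a,c)\in D}\Big(1-\frac{\lambda c\,d_\theta(a|x)}{q(a|x)}\Big),\qquad Q_D(d\theta)\propto W_D(\theta)P(d\theta).$$
Since $d_\theta$ is binary, $W_D(\theta)=\exp(-\lambda|D|\hat R^{\lambda\text{-LS}}(d_\theta))$, where $\hat R^{\lambda\text{-LS}}$ is the LS estimator on $D$. Hence $Q_D$ is the Gibbs posterior of Haddouche and Sakhi (2025, Section 3.2). We use their pseudo-variance with $c^2$ replaced by its upper bound $1$:
$$\mathcal S_q(\theta):=\mathbb E_{x\sim\nu}\big[1/q(f_\theta(x)|x)\big].$$

## 3 WARM-UP ON REDEPLOYING A POSTERIOR DRAW

### 3.1 Background: The distortion of the LS posterior

Consider one context, a uniform prior, and two actions that both have cost $-1$. Then $G$ is uniform. If the propensities satisfy $q_1>q_2$, the expected log-odds of action 1 after a Poisson batch are
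$$m\big[q_1\log(1+\lambda/q_1)-q_2\log(1+\lambda/q_2)\big]>0 .$$
Pessimism thus breaks the tie in favor of the behavior policy.

No other estimator can make the output exact after a fixed number of interactions. With Bernoulli costs, the output probabilities would be polynomials in the means, whereas those of $G$ are logistic functions. An exact sampler must therefore stop at a random time.

### 3.2 Towards an exact update

We keep the LS update and change only the data that it receives.

> **Algorithm 1: Redeployment Step**
>
> **Input:** predictor $\theta$, behavior policy $q>0$, size $m$.
> 1. Collect a Poisson batch $D$ with $q$.
> 2. Draw $n\sim\text{Poisson}(\beta)$ and deploy $d_\theta$ on $n$ new contexts $x_1,\dots,x_n$.
> 3. Keep each new triple $(x_i,a_i,c_i)$ independently with probability $-c_i$. Let $D'$ be the kept triples.
> 4. Return $\theta'\sim Q_{D\cup D'}$, using the propensities of $q$ for all triples.

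Let $\mathsf T_q(\theta,\cdot)$ be the law of $\theta'$.

**Theorem 3.1.** *For every environment, prior, $q>0$ and $m>0$:*

*(i) $G\mathsf T_q=G$;*

*(ii) $\mathsf T_q(\theta,\cdot)\ge e^{-\tau\mathcal S_q(\theta)}\,\mathbb E[Q_D]$ for every $\theta$;*

*(iii) $G\ge e^{-\tau\mathbb E_G\mathcal S_q}\,\mathbb E[Q_D]$.*

The proof is in Appendix B. When $\theta\sim G$, the LS posterior is the exact Bayes posterior for the redeployed predictor, given the pooled triples. The underlying identity is the Poisson augmentation of Zhang and De Sa (2019). Here their factor is the LS weight, and redeployment generates the auxiliary variables.

With uniform logging, $\mathcal S_q=K$. Part (ii) is then a Doeblin condition, and $k$ steps bring the law of $\theta$ within total variation $(K\beta^2/m)^k$ of $G$. Two difficulties remain.

1. The output is only approximately distributed as $G$.
2. Uniform logging for $K\beta^2$ interactions can cost a regret of order $K\beta^2$.

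The next section addresses them in turn.

## 4 EXACT SAMPLING WITH OPTIMAL REGRET

**Stopping at a regeneration.** Let $\mathcal F$ be the set of all collections $F=(x_i,a_i',c_i')_{i\le n}$ on the contexts of Step 2, with arbitrary actions and costs. A zero cost has the same effect as a discarded triple, so $W_{D'}=W_F$ for some $F\in\mathcal F$. Define
$$\varphi(\theta'):=\inf_{F\in\mathcal F}\frac{dQ_{D\cup F}}{dQ_D}(\theta')=\inf_{F\in\mathcal F}\frac{W_F(\theta')}{\mathbb E_{Q_D}W_F}.$$
The measure $\varphi\,Q_D$ is a part of the update that does not depend on the redeployed predictor.

> **Algorithm 2: Exact Sampling via Logarithmic Smoothing**
>
> **Input:** size $m$, and a routine that returns a behavior policy $q>0$ using only fresh interactions.
>
> Start from any $\theta$ and repeat the following *round*.
> 1. Call the routine to obtain $q$, and run Algorithm 1 to obtain $\theta'$.
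> 2. Flag the round with probability $\varphi(\theta')\big/\frac{dQ_{D\cup D'}}{dQ_D}(\theta')$.
> 3. If this is the second flagged round, return $\theta$. Otherwise set $\theta\leftarrow\theta'$.

**Proposition 4.1.** *Whatever the past, a round is flagged with probability $\rho:=\mathbb E\,\mathbb E_{Q_D}[\varphi]>0$. Algorithm 2 is exact and runs for $2/\rho$ rounds in expectation.*

The proof, in Appendix C.1, is the read-once argument of Wilson (2000). Exactness holds for any routine and any $m$. These choices affect only the cost.

**A behavior policy with low regret.** The policy $q$ must have a small risk while keeping $\rho$ large. A large $\rho$ requires that no single predictor can move the posterior much when it is redeployed, even one that $q$ rarely follows. We build $q$ in two stages.

> **Algorithm 3: Construction of the Behavior Policy**
>
> **Input:** size $m$, complexity budget $h\in[\log K,\beta]$.
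> 1. Set $n_0=\lceil4K\beta^2/h\rceil$, $\varepsilon=2\beta/n_0$ and $Q_1=P$.
> 2. For $t=1,\dots,n_0$, collect one triple with $q_t=(1-K\varepsilon)\pi_{Q_t}+\varepsilon$ and set $Q_{t+1}\propto\Gamma_tQ_t$, where
> $$\Gamma_t(\theta)=\Big(1-\frac{\varepsilon c_t\,d_\theta(a_t|x_t)}{q_t(a_t|x_t)}\Big)\Big(1+\frac{4\varepsilon^2}{q_t(f_\theta(x_t)|x_t)}\Big).$$
> 3. Collect a Poisson batch $D_0$ with $\bar q=\frac1{n_0}\sum_tq_t$. Let $\hat Q$ be its LS posterior, computed with the propensities of $\bar q$.
> 4. Return $q=(\bar q+\pi_{\hat Q})/2$.

Step 2 is the online LS update with an exploration bonus in the style of Exp4.P (Beygelzimer et al., 2011). Its average policy has a small risk, and its pseudo-variance has an exponential moment under the unknown law $G$.

**Lemma 4.2.** *If $\max(H,\log K)\le h\le\beta$, then*
$$\mathbb E\,R(\bar q)-R_\star\le\frac{8h}{\beta},\qquad\mathbb E\,\mathbb E_G\,e^{s\mathcal S_{\bar q}}\le e^{38Ks}\quad\text{for }0\le s\le\frac h{8K}.$$

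The lemma is proved in Appendix C.2, and it replaces any coverage assumption. We can now state the main result.

**Theorem 4.3.** *Let $\log K\le h\le\beta$. Run Algorithm 2 with Algorithm 3 as its routine and $m=3200K\beta^2/\log K$. The output has law $G$ in every environment. Whenever $H\le h$, there are at most three rounds in expectation, and*
$$\mathrm{Reg}\le C\,\frac{K\beta h}{\log K},\qquad\mathbb E N\le C\,\frac{K\beta^2}{\log K},$$
*where $C$ is an absolute constant.*

The proof is in Appendix C.3. Since $h=\beta$ is always valid, the bound on $\mathbb EN$ is attainable for every prior on every class.

The factor $\log K$ comes from Steps 3 and 4. At this batch size, the log-weight of a typical predictor may have variance of order $\log K$. However, $q$ dominates $\pi_{\hat Q}/2$, so each redeployed triple raises the average log-weight under $\hat Q$ by at most $2\lambda$. This gains a power of $K$, which absorbs the noise.

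**Accelerated sampling under a margin.** Let $\pi_\star$ play an optimal action $a_\star(x)$ in every context. The margin condition of Haddouche and Sakhi (2025) asks that, with probability at least $1-u$ over $x$, every other action has a mean cost larger by at least $\Delta\in(0,1]$.

**Theorem 4.4.** *Assume this margin condition, $R_\star=R(\pi_\star)$ and $H\le h$. Run Algorithm 2 with uniform logging and $m=12K\beta(u\beta+(1+h)/\Delta)$. Then*
$$\mathbb EN\le52K\beta\Big(u\beta+\frac{1+h}{\Delta}\Big).$$

The proof is in Appendix C.4. For $u=0$, the number of interactions is linear in $\beta$. A wrong guess of $u$, $\Delta$ or $h$ may slow the sampler, but cannot bias it.

## 5 LOWER BOUNDS

Both bounds of Theorem 4.3 are optimal. The proofs of this section are in Appendix D.

**Theorem 5.1.** *Let $\beta\ge48\log K$ and $\log K\le h\le\beta/2$.*

*(i) There are a prior and an environment with $H\le h$ in which every exact sampler has*
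$$\mathrm{Reg}\ge\frac{K\beta h}{192\log K}.$$

*(ii) Let $K\ge3$. There are a prior and an environment with $H\le h$ for which the following holds, with an absolute constant $c_0>0$. If a sampler is within total variation $1/4$ of $G$ in every environment, then in this environment $\mathbb EN\ge c_0K\beta^2/\log K$. If also $\mathbb EN\le K^2\beta^2$ there, then $\mathrm{Reg}\ge c_0K\beta h/\log K$.*

By part (ii), allowing a constant error saves at most a constant factor in worst-case regret, among samplers of comparable length. The next result isolates the effects of redeployment and of the margin.

**Proposition 5.2.** *Take one context, the uniform prior on the $K$ actions, and $\beta\ge48\log K$.*

*(i) Let $K\ge4$. For every fixed behavior policy, there is an environment in which any exact sampler using only that policy has $\mathrm{Reg}\ge K\beta^2/384$.*

*(ii) If $2\log K/\beta\le\Delta\le1/16$, there is an environment with margin $\Delta$ and $u=0$ in which every exact sampler has $\mathbb EN\ge(K-1)\beta/(96\Delta)$.*

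In this setting $H\le\log K$, so Theorem 4.3 gives regret $O(K\beta)$. Redeployment therefore gains a factor of order $\beta$. Part (ii) shows that Theorem 4.4 with $u=0$ is tight up to the factor $1+h$.

## 6 CONCLUSION

A sequential LS learner can return an exact draw from the Gibbs law of the true risk, and the minimax regret of doing so is of order $K\beta h/\log K$.

The guarantee concerns the law of the output. We do not claim a faster method for risk minimization alone. The algorithms assume that posteriors on $\Theta$ can be integrated and sampled, the first stage of Algorithm 3 updates after every interaction, and the constants are not optimized. We report no experiments. It remains open to attain the same regret without a bound on $H$, and to decide whether the factor $1+h$ in Theorem 4.4 is necessary.

---

# APPENDIX

## A EXTENDED RELATED WORK

**Sampling with unknown means.** Simulating a function of unknown means exactly is the Bernoulli factory problem (Keane and O'Brien, 1994). Dughmi et al. (2017) solve it for exponential weights on finitely many arms, and measure the cost in samples. Pedramfar and Ravanbakhsh (2026) learn the Gibbs law of an unknown reward approximately. Their regret is a sum of KL divergences to the target, whereas ours is the excess cost of the actions played.

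**Markov chains with estimated energies.** Zhang and De Sa (2019) use Poisson auxiliary variables to subsample a known factor graph, and compare spectral gaps. Frazier et al. (2024) target Gibbs measures whose losses must be estimated. Neither work involves bandit feedback. The flag of Algorithm 2 is the retrospective regeneration of Mykland et al. (1995). Its use for exact sampling follows Murdoch and Green (1998) and Wilson (2000).

**Contextual bandits.** Dudík et al. (2011) and Agarwal et al. (2014) construct behavior policies with low regret and small variance on the good policies of a finite class. Lemma 4.2 is an analogue for general priors, in the exponential form that regeneration needs. The paired actions of Appendix D.3 come from Ito (2024) and Chase et al. (2025). We analyze them with i.i.d. contexts that the learner sees before acting.

## B PROOFS OF SECTION 3

Throughout the proofs, $r=-c\in[0,1]$ denotes the reward and $r(x,a)$ its mean.

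We use two standard facts about a Poisson process $D$ with finite intensity $\Lambda$. Let $\psi\ge0$ be $\Lambda$-integrable. First,
$$\mathbb E\prod_{\omega\in D}\psi(\omega)=\exp\int(\psi-1)\,d\Lambda.\tag{2}$$
Second, the Poisson process with intensity $\psi\Lambda$ has density $e^{-\int(\psi-1)d\Lambda}\prod_\omega\psi(\omega)$ with respect to the law of $D$.

A Poisson batch collected with $q$ has intensity $\Lambda=m\,\nu(dx)q(a|x)p(dc|x,a)$. Let $z_\theta=\lambda r\,d_\theta(a|x)/q(a|x)$. Then $W_D(\theta)=\prod_D(1+z_\theta)$, and
$$\int z_\theta\,d\Lambda=-\beta R(\theta),\qquad\int z_\theta^2\,d\Lambda\le\tau\mathcal S_q(\theta).\tag{3}$$

### B.1 Proof of Theorem 3.1

(i) By thinning, $D'$ is a Poisson process with intensity $\beta r\,\nu(dx)d_\theta(a|x)p(dc|x,a)=z_\theta\Lambda$. It is independent of $D$, so $D\cup D'$ is Poisson with intensity $(1+z_\theta)\Lambda$. By (3), its density with respect to the law of $D$ is $S\mapsto e^{\beta R(\theta)}W_S(\theta)$.

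If $\theta\sim G$, the factor $e^{\beta R(\theta)}$ cancels the Gibbs weight. The joint density of $(\theta,D\cup D')$ with respect to $P\otimes\mathrm{Law}(D)$ is then proportional to $W_S(\theta)$. Hence the conditional law of $\theta$ given $D\cup D'$ is $Q_{D\cup D'}$. A new draw from this conditional law has marginal $G$.

(ii) All actions in $D'$ are those of $f_\theta$, so $1\le W_{D'}(\theta')\le W_{D'}(\theta)$ for every $\theta'$. Therefore $Q_{D\cup D'}\ge Q_D/W_{D'}(\theta)$. By (2) and (3),
$$\mathbb E\big[1/W_{D'}(\theta)\big]=\exp\Big(-\int\frac{z_\theta^2}{1+z_\theta}\,d\Lambda\Big)\ge e^{-\tau\mathcal S_q(\theta)}.$$
The independence of $D$ and $D'$ gives the claim.

(iii) Integrate (ii) against $G$, then apply (i) and Jensen's inequality. ∎

## C PROOFS OF SECTION 4

### C.1 Proof of Proposition 4.1

The infimum defining $\varphi$ can be restricted to rational costs, so $\varphi$ is measurable. It is positive because $1\le W_F\le\prod_i(1+\lambda/\min_aq(a|x_i))$.

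Given $q$, $D$, the contexts $x_1,\dots,x_n$ and $D'$, the probability of drawing $d\theta'$ and flagging the round is $\varphi(\theta')Q_D(d\theta')$. This measure depends only on $(q,D,x_1,\dots,x_n)$, whose law does not depend on $\theta$ or on earlier rounds. Write its expectation as $\rho\mu$, where $\mu$ is a probability measure.

The kernel of a round is thus $\rho\mu+\mathsf U$, where $\mathsf U$ describes the unflagged transitions and has mass $1-\rho$. This kernel is a mixture of the kernels $\mathsf T_q$, with a mixing law independent of $\theta$. Theorem 3.1(i) gives $G=\rho\mu+G\mathsf U$. We iterate this identity. Since $G\mathsf U^k$ has mass $(1-\rho)^k\to0$,
$$G=\sum_{j\ge0}\rho\,\mu\mathsf U^j .$$
After the first flagged round, the state has law $\mu$. The $j$-th term above is the probability of making $j$ unflagged transitions, reaching $d\theta$, and then flagging. The sum is therefore the law of the output. The number of rounds is a sum of two geometric variables with mean $1/\rho$. ∎

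The same proof applies if $\varphi$ is replaced by a smaller positive function computed from $(q,D,x_1,\dots,x_n)$ and the data of the routine. Equations (8) and (9) below give explicit choices, so the minimization over $\mathcal F$ need not be carried out.

### C.2 Proof of Lemma 4.2

The definition of $n_0$ gives $h/4\le K\varepsilon\beta\le h/2$. In particular, $K\varepsilon\le1/2$ and $\varepsilon\le1/4$. At step $t$, write $\Gamma_t(\theta)=(1+z)(1+4y)$, where
$$z=\frac{\varepsilon r_t\,d_\theta(a_t|x_t)}{q_t(a_t|x_t)},\qquad y=\frac{\varepsilon^2}{q_t(f_\theta(x_t)|x_t)}\le\varepsilon .$$
Let $\Pi(\theta)=\prod_{t\le n_0}\Gamma_t(\theta)/(1+\varepsilon r_t)$.

**An upper bound on $\mathbb E_P\Pi$.** We have $\Gamma_t\le1+(1+4\varepsilon)z+4y$ and $\pi_{Q_t}/q_t\le1+2K\varepsilon\le2$. Since $(1+4\varepsilon)(1+2K\varepsilon)\le1+6K\varepsilon$,
$$\mathbb E_{Q_t}\Gamma_t\le1+\varepsilon r_t(1+6K\varepsilon)+8K\varepsilon^2\le(1+\varepsilon r_t)\,e^{14K\varepsilon^2}.$$
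The normalizing constants telescope, so $\mathbb E_P\Pi\le e^{14K\varepsilon^2n_0}=e^{28K\varepsilon\beta}$.

**A supermartingale for $1/\Pi$.** Fix $\theta$, the past and $x_t=x$. Then $z$ has mean $\varepsilon r(x,f_\theta(x))$ and second moment at most $y$. Also $(1+\varepsilon r_t)/(1+z)\le\varepsilon r_t+1-z+z^2$. The conditional mean of this ratio is therefore at most
$$A=1+\varepsilon\Big(\sum_aq_t(a|x)r(x,a)-r(x,f_\theta(x))\Big)+y .$$
Since $A\ge3/4$ and $y\le1/4$, we have $A/(1+4y)\le A(1-2y)\le A-3y/2$. Averaging over $x$ gives
$$\mathbb E_{t-1}\Big[\frac{1+\varepsilon r_t}{\Gamma_t(\theta)}\Big]\le e^{-\Psi_t(\theta)},\qquad\Psi_t(\theta):=\varepsilon\big(R(q_t)-R(\theta)\big)+\frac{\varepsilon^2}2\mathcal S_{q_t}(\theta).$$
Each $\Psi_t$ is determined by the past. With $\Psi=\sum_t\Psi_t$, it follows that $\mathbb E[e^{\Psi(\theta)}/\Pi(\theta)]\le1$.

**Conclusion.** By Cauchy-Schwarz,
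$$\mathbb E\,\mathbb E_P\,e^{\Psi/2}\le\big(\mathbb E\,\mathbb E_P\Pi\big)^{1/2}\big(\mathbb E\,\mathbb E_P[e^\Psi/\Pi]\big)^{1/2}\le e^{14K\varepsilon\beta}.$$
The risk is linear in the policy, and $\mathcal S_q$ is convex in $q$. Since $\varepsilon n_0=2\beta$, we get $\Psi/2\ge\beta(R(\bar q)-R(\theta))+\varepsilon\beta\mathcal S_{\bar q}(\theta)/2$. Changing measure from $P$ to $G$ yields
$$\mathbb E\Big[e^{\beta(R(\bar q)-R_\star)}\;\mathbb E_G\,e^{\varepsilon\beta\mathcal S_{\bar q}/2}\Big]\le e^{H+14K\varepsilon\beta}.\tag{4}$$
The second factor is at least $1$. Jensen's inequality then gives $\beta(\mathbb ER(\bar q)-R_\star)\le H+7h\le8h$, which is the first claim.

The policy $\bar q$ mixes predictors from the class with the uniform policy, which has weight $K\varepsilon$. Hence $R(\bar q)-R_\star\ge-K\varepsilon$. Using $H\le h\le4K\varepsilon\beta$ in (4), we obtain
$$\mathbb E\,\mathbb E_G\,e^{\varepsilon\beta\mathcal S_{\bar q}/2}\le e^{19K\varepsilon\beta}.$$
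If $s\le h/(8K)$, then $2s/(\varepsilon\beta)\le1$. Jensen's inequality with this exponent gives the second claim. ∎

### C.3 Proof of Theorem 4.3

Exactness follows from Proposition 4.1. For the costs, we need moments of the LS posterior.

**Lemma C.1.** *Let $D$ be a Poisson batch collected with a fixed $q\ge\lambda$, and let $g=dQ_D/dG$. For every $\theta$,*
$$\mathbb E\,g(\theta)^2\le e^{\frac{11}2\tau\mathcal S_q(\theta)}\big(\mathbb E_Ge^{10\tau\mathcal S_q}\big)^{1/2},\qquad\mathbb E\,\frac1{g(\theta)}\le e^{\frac32\tau\mathcal S_q(\theta)}\big(\mathbb E_Ge^{\tau\mathcal S_q}\big)^{1/2}.$$

*Proof.* Let $w(\theta)=W_D(\theta)e^{\beta R(\theta)}$ and $\bar w=\mathbb E_Gw$, so that $g=w/\bar w$. By (2) and (3),
$$\mathbb E\,w(\theta)^k=\exp\int\big((1+z_\theta)^k-1-kz_\theta\big)\,d\Lambda .$$
For $z\in[0,1]$, we have $(1+z)^k-1-kz\le b_kz^2$, with $b_2=1$, $b_4=11$, $b_{-2}=3$ and $b_{-4}=10$. Thus $\mathbb Ew(\theta)^k\le e^{b_k\tau\mathcal S_q(\theta)}$. These four powers are convex, so also $\mathbb E\bar w^k\le\mathbb E_Ge^{b_k\tau\mathcal S_q}$. Apply Cauchy-Schwarz to $w^2\bar w^{-2}$ and to $w^{-1}\bar w$. ∎

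Write $\mathcal S=\mathcal S_{\bar q}$, $g=dQ_D/dG$ and $g_0=d\hat Q/dG$. Since $q\ge\bar q/2$, we have $\mathcal S_q\le2\mathcal S$. Both $q$ and $\bar q$ are at least $\varepsilon/2\ge h/(8K\beta)\ge\lambda$, so Lemma C.1 applies to both batches.

**Step 1: a bound that is uniform over $\mathcal F$.** For $F=(x_i,a_i',c_i')_{i\le n}$, define
$$Y_F(\theta)=\sum_{i\le n}\frac{\lambda\,d_\theta(a_i'|x_i)}{q(a_i'|x_i)},\qquad\overline W(\theta)=\prod_{i\le n}\Big(1+\frac\lambda{q(f_\theta(x_i)|x_i)}\Big).$$
Then $1\le W_F\le\overline W$ and $\log W_F\le Y_F$. Consequently,
$$W_F-1\le W_F\min(1,\log W_F)\le\overline W\sqrt{Y_F}.\tag{5}$$
Since $q\ge\pi_{\hat Q}/2$, every $F$ satisfies
$$\mathbb E_G[g_0Y_F]=\mathbb E_{\hat Q}Y_F\le2\lambda n.\tag{6}$$
Let $B=\mathbb E_G[g^2\overline W^2/g_0]$. This equals $\mathbb E_{Q_D}[\overline W^2\,dQ_D/d\hat Q]$, so the learner can compute it. By (5), (6) and Cauchy-Schwarz,
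$$\mathbb E_{Q_D}W_F-1\le\mathbb E_G\big[g\overline W\sqrt{Y_F}\big]\le\sqrt{2\lambda nB}.\tag{7}$$
The right-hand side does not depend on $F$, and so
$$\varphi\ge\frac1{1+\sqrt{2\lambda nB}}.\tag{8}$$
Since $\mathbb En=\beta$ and $\lambda\beta=\tau$, Cauchy-Schwarz gives $1-\rho\le\mathbb E\sqrt{2\lambda nB}\le\sqrt{2\tau\,\mathbb EB}$.

**Step 2: the mean of $B$.** Condition on $\bar q$ and $D_0$, which determine $q$. Then $g(\theta)$ and $\overline W(\theta)$ are independent. Using (2), $\lambda/q\le1$ and Lemma C.1, their conditional moments satisfy
$$\mathbb E\,\overline W(\theta)^2\le e^{3\tau\mathcal S_q(\theta)}\le e^{6\tau\mathcal S(\theta)},\qquad\mathbb E\,g(\theta)^2\le e^{11\tau\mathcal S(\theta)}\big(\mathbb E_Ge^{20\tau\mathcal S}\big)^{1/2}.$$
These bounds do not involve $D_0$. We may therefore integrate $1/g_0(\theta)$ over $D_0$ with Lemma C.1, and obtain
$$\mathbb E[B\mid\bar q]\le\mathbb E_Ge^{18.5\tau\mathcal S}\,\big(\mathbb E_Ge^{20\tau\mathcal S}\big)^{1/2}\big(\mathbb E_Ge^{\tau\mathcal S}\big)^{1/2}\le\big(\mathbb E_Ge^{20\tau\mathcal S}\big)^2\le\mathbb E_Ge^{40\tau\mathcal S}.$$
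Here $\tau=\log K/(3200K)$, so $40\tau\le h/(8K)$. Lemma 4.2 gives $\mathbb EB\le e^{1520K\tau}\le\sqrt K$. Hence
$$(1-\rho)^2\le\frac{\log K}{1600\sqrt K}\le\frac1{1600},$$
and the expected number of rounds is $2/\rho\le3$.

**Step 3: the cost of a round.** By Theorem 3.1(iii), (1), Jensen's inequality and Lemma 4.2,
$$\mathbb E\,\mathbb E_{\hat Q}\,e^{\beta(R-R_\star)}\le e^H\,\mathbb E\,e^{\tau\mathbb E_G\mathcal S}\le e^{H+38K\tau}\le e^{2h}.$$
Thus $\mathbb ER(\pi_{\hat Q})-R_\star\le2h/\beta$, and both $\bar q$ and $q$ have expected excess risk at most $8h/\beta$.

The online stage has regret $n_0(\mathbb ER(\bar q)-R_\star)$. Deploying $d_\theta$ costs at most $\beta$ in expectation, whatever $\theta$ is. Given the past, a round therefore has expected length $n_0+2m+\beta$ and expected regret at most
$$(n_0+2m)\frac{8h}\beta+\beta .$$
We have $n_0+2m\le6408K\beta^2/\log K$ and $\beta\le K\beta h/\log K\le K\beta^2/\log K$. Whether a round is run is decided before it starts. We may thus multiply the bounds for one round by the expected number of rounds, which proves the theorem. ∎

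### C.4 Proof of Theorem 4.4

Let $\eta(\theta)=\nu\{x:f_\theta(x)\ne a_\star(x)\}$. The margin condition gives $\eta\le u+(R-R_\star)/\Delta$. Let $\ell(\theta)$ be the number of indices $i\le n$ with $f_\theta(x_i)\ne a_\star(x_i)$. This count is Poisson with mean $\beta\eta(\theta)$, and it is independent of $D$.

For every $F$, the weight $W_F(\theta)$ is within a factor $(1+K\lambda)^{\ell(\theta)}$ of the weight of $a_\star$. Therefore
$$\varphi(\theta)\ge\frac{(1+K\lambda)^{-\ell(\theta)}}A,\qquad A:=\mathbb E_{Q_D}(1+K\lambda)^\ell.\tag{9}$$
Two applications of Jensen's inequality give $\rho\ge\mathbb E[A^{-2}]\ge(\mathbb EA)^{-2}$. With $g=dQ_D/dG$, we also have $\mathbb EA=\mathbb E_G[e^{K\tau\eta}\,\mathbb Eg]$.

We now bound $\mathbb Eg$. In the notation of Lemma C.1, $g(\theta)\le w(\theta)\exp(-\mathbb E_G\log w)$. Put $z=K\lambda r$ and $v=d_\theta(a|x)-\pi_G(a|x)$. By (2) and (3),
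$$\mathbb E\,g(\theta)\le\exp\int\big((1+z)^v-1-vz\big)\,d\Lambda .$$
If $a=f_\theta(x)$, then $v\in[0,1]$ and the integrand is nonpositive. Otherwise $v=-\pi_G(a|x)$, and Taylor's formula bounds the integrand by $\pi_G(a|x)z^2$ for all $z\ge0$. The integral is thus at most
$$K\tau\,\mathbb E_x\big[1-\pi_G(f_\theta(x)|x)\big]\le K\tau\big(\eta(\theta)+\mathbb E_G\eta\big).$$
It follows that $\mathbb EA\le e^{K\tau\mathbb E_G\eta}\,\mathbb E_Ge^{2K\tau\eta}\le(\mathbb E_Ge^{2K\tau\eta})^{3/2}$.

Let $s=2K\beta/(m\Delta)$, which is at most $1$. By (1) and Jensen's inequality, $\mathbb E_Ge^{2K\tau\eta}\le e^{2K\tau u+sH}$. Hence
$$\rho\ge\exp\Big(-\frac{6K\beta(u\beta+H/\Delta)}m\Big)\ge e^{-1/2}\ge\frac12 .$$
Proposition 4.1 gives $\mathbb EN\le4(m+\beta)$, which implies the claim. ∎

## D PROOFS OF SECTION 5

All rewards in this section are Bernoulli. We begin with a lemma for a single context, where $\Theta=[K]$ and $N_a$ counts the plays of action $a$.

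**Lemma D.1.** *Suppose action $a$ has mean reward $1/2$ and $G(a)\le1/2$. For $0<s\le1/4$, every exact sampler satisfies*
$$3s^2\,\mathbb EN_a\ge\beta s/2+\log G(a).$$

*Proof.* Raise the mean of $a$ to $1/2+s$, and let $G'$ be the new Gibbs law. Write $\mathrm{kl}$ for the binary relative entropy. Lemma 1 of Kaufmann et al. (2016) gives
$$\mathbb E[N_a]\,\mathrm{kl}\big(\tfrac12,\tfrac12+s\big)\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)$$
for any event $E$ determined at an almost surely finite stopping time. Take $E=\{\hat\theta=a\}$. By exactness, the right-hand side equals
$$\mathrm{kl}\big(G(a),G'(a)\big)=\log\big(1+G(a)(e^{\beta s}-1)\big)-\beta sG(a)\ge\beta s/2+\log G(a).$$
Finally, $\mathrm{kl}(\frac12,\frac12+s)=-\frac12\log(1-4s^2)\le3s^2$. ∎

### D.1 Proof of Theorem 5.1(i)

Give action 1 prior mass $e^{-h}$ and mean reward $1/2+h/\beta$. The other actions share the remaining mass equally and have mean reward $1/2$. Then $H\le h$.

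For $a\ne1$, we have $P(a)\ge1/K$ because $h\ge\log K$. Hence
$$G(a)=\frac{P(a)}{2-e^{-h}}\in\Big[\frac1{2K},\frac12\Big].$$
Apply Lemma D.1 with $s=4\log(2K)/\beta\le1/4$. It gives
$$\mathbb EN_a\ge\frac{\beta^2}{48\log(2K)}\ge\frac{\beta^2}{96\log K}.$$
Each play of these $K-1\ge K/2$ actions costs a regret of $h/\beta$, which proves the bound. ∎

### D.2 Proof of Proposition 5.2

(i) Label the actions so that the behavior policy satisfies $q(1)\le\dots\le q(K)$. Give actions 1 and 2 mean reward $1/2$, and the others mean reward $0$. Then $G(1)\in[1/3,1/2]$, and Lemma D.1 with $s=8/\beta$ gives $\mathbb EN_1\ge\beta^2/96$. Since $q(1)\le1/K$, we get $\mathbb EN\ge K\beta^2/96$. Since $q(1)+q(2)\le1/2$, each interaction costs a regret of at least $1/4$.

(ii) Give action 1 mean reward $1/2+\Delta$, and the others $1/2$. For $a\ne1$, we have $e^{-\beta\Delta}/K\le G(a)\le1/2$. Lemma D.1 with $s=4\Delta$ gives
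$$48\Delta^2\,\mathbb EN_a\ge\beta\Delta-\log K\ge\beta\Delta/2 .$$
Summing over $a\ne1$ completes the proof. ∎

### D.3 Proof of Theorem 5.1(ii)

**Construction.** Set
$$J=\Big\lfloor\frac{K-1}2\Big\rfloor\ge\frac K4,\qquad M=K^{19},\qquad s=\frac{24\log K}\beta\le\frac12,\qquad n_1=\frac{\log K}{4s^2}=\frac{\beta^2}{2304\log K}.$$
There is a special action $0$, and there are $J$ pairs of actions $(i,b)$, with $i\in[J]$ and $b=\pm1$. Contexts are uniform on $\{\pm1\}^{J\times M}$. One predictor always plays $0$ and has prior mass $e^{-h}$. The remaining mass is shared equally by the predictors $\theta_{ij}$, where $\theta_{ij}$ plays $(i,x_{ij})$.

In the environment $\mathbb P_0$, action $0$ has mean reward $1/2+h/\beta$, and all other actions have mean reward $1/2$. Thus $H\le h$. We will prove that
$$\mathbb E_0N\le K^2\beta^2\quad\Longrightarrow\quad\mathbb E_0N_i>n_1/10\ \text{ for every }i,\tag{10}$$
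where $N_i$ counts the plays in pair $i$. Each such play costs a regret of $h/\beta$, so summing over $i$ gives both claims when $\mathbb E_0N\le K^2\beta^2$. Otherwise the claim on $\mathbb E_0N$ is immediate.

**Alternative environments.** Suppose that (10) fails for some $i$. For $j\in[M]$, let $\mathbb P_j$ be the environment in which the mean reward of $(i,b)$ is changed to $1/2+sbx_{ij}$. The value of $\theta_{ij}$ increases by $s$, and all other values are unchanged.

After division by $e^{\beta/2}$, the Gibbs weight of $\theta_{ij}$ is $(1-e^{-h})K^{24}/(JM)\ge K^4$. All other weights sum to at most $2$. Hence $G(\theta_{ij})\ge3/4$ in this environment, and the accuracy of the sampler requires
$$\mathbb P_j(\hat\theta\ne\theta_{ij})\le1/2\quad\text{for all }j.\tag{11}$$

**Likelihood ratios.** Call an interaction *counted* if it is among the first $\lfloor n_1\rfloor$ plays in pair $i$. Let $L_{j,t}$ be the product, over the counted interactions up to time $t$, of the factors $1+2s(2r-1)bx_{ij}$. It stays constant after the sampler stops.

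Under $\mathbb P_0$, in a counted interaction, $(2r-1)b$ is a uniform sign given the past, the context and the action. So $L_{j,t}$ is a martingale. Its square is also a martingale once divided by $1+4s^2$ for each counted interaction. Therefore
$$\mathbb E_0L_{j,t}^2\le(1+4s^2)^{n_1}\le K .$$

Let $\bar L_t=\frac1M\sum_jL_{j,t}$. Whichever action is played on the context $x$ at time $t$,
$$|\bar L_t-\bar L_{t-1}|\le\frac{2s}M\Big|\sum_jL_{j,t-1}\,x_{ij}\Big| .$$
The signs $x_{ij}$ are independent of each other and of the past. The increment thus has second moment at most $4s^2K/M$.

Let $t_0=\lfloor10K^2\beta^2\rfloor$, and write $L_j$ and $\bar L$ for the values at time $t_0$. Martingale increments are orthogonal, so for $K\ge3$,
$$\mathbb E_0(\bar L-1)^2\le\frac{4s^2Kt_0}M\le\frac{23040\log^2K}{K^{16}}\le\frac1{100}.$$

**Contradiction.** Let $E=\{N\le t_0,\ N_i\le n_1\}$. Markov's inequality gives $\mathbb P_0(E)\ge0.8$. On $E$, the likelihood ratio of the whole run under $\mathbb P_j$ against $\mathbb P_0$ equals $L_j$. Hence
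$$\frac1M\sum_j\mathbb P_j(\hat\theta\ne\theta_{ij})\ \ge\ \mathbb E_0[\bar L\,\mathbf 1_E]-\frac1M\,\mathbb E_0\max_jL_j\ \ge\ 0.8-0.1-\sqrt{K/M}\ >\ \frac12 ,$$
where we used $\mathbb E_0\max_jL_j\le(\sum_j\mathbb E_0L_j^2)^{1/2}\le\sqrt{MK}$. This contradicts (11) and proves (10). ∎
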